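# One Bit of Training Error Is Free: Optimal Rates for Solving Games with Inexact Soft Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recursive CFR replaces cumulative regrets with a regularized best response to the opponent's average strategy, which can be trained by reinforcement learning. Existing guarantees for such responses require the training error to vanish. We show that it need not vanish, and we determine its cost. Suppose that each player has $N$ pure strategies and that each trained response is within KL divergence $K$ of the entropy-regularized best response. The error may be adversarial. Let $\beta=1/2$ for $K\le\ln2$, and otherwise let $\beta\in(0,1/2)$ solve $\pi\cot(\pi\beta)=\ln(e^K-1)$. We give algorithms that use $O(T)$ trainings and reach average regret $\tilde O((\ln N/T)^{\beta})$ against any opponent, and exploitability $\tilde O((\ln N/T)^{2\beta})$ in zero-sum self-play. For every $K\ge\ln2$, both rates are optimal up to powers of $\ln T$ among black-box algorithms that inspect at most $N^{1/4}$ strategies. Thus the $1/\sqrt T$ regret rate and the accelerated $1/T$ equilibrium rate survive exactly up to one bit of error.

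**Index Terms**—Imperfect information games, regret minimization, function approximation, oracle complexity.

## I. Introduction

Large Imperfect Information Games (IIGs) are commonly solved by Counterfactual Regret Minimization (CFR) [1]. When a table of regrets does not fit in memory, it is replaced by a trained model [2], [3]. Training then dominates the cost, so it matters how accurate each training has to be.

Liu, Li and Togelius [4] proposed an easier training target. Their Recursive CFR (ReCFR) computes the next strategy from the Recursive Substitute Values (RSVs) of [5]. This amounts to a regularized best response to the opponent's average strategy, which is a single-agent problem. They prove an $O(1/\sqrt T)$ rate for exact RSVs, and they show that bootstrap learning recovers the RSVs in the limit. Their networks, however, receive only a few dozen gradient steps per iteration, and no guarantee covers this regime. They also leave open whether faster methods, such as the Excessive Gap Technique [6], can tolerate sampling and function approximation.

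The obstacle is that a learner who plays the trained response pays for its error in every round. Moreover, a response with constant error may omit a constant fraction of the probability mass, and the omitted part may contain all the strategies that are about to do well.

This paper studies the entropic version of the RSV response, and treats the training procedure as a black box with KL error $K$. We use trained responses only to discover pure strategies, and we train them against a power-law average of the past. The resulting rates are governed by

$$
\beta(K)=\frac12-\frac1\pi\arctan\frac{\ln(e^K-1)}{\pi}\quad(K\ge\ln2),\tag{1}
$$

with $\beta(K)=1/2$ for $K\le\ln2$. Table I gives examples.

*Table I. Rates, up to factors of $\ln N$ and $\ln T$.*

| Error $K$ | Mass that training may omit | Average regret | Exploitability |
|---|---|---|---|
| $\ln2$ | 50% | $T^{-1/2}$ | $T^{-1}$ |
| $\ln10$ | 90% | $T^{-0.306}$ | $T^{-0.611}$ |
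| $\ln100$ | 99% | $T^{-0.191}$ | $T^{-0.382}$ |

There are three contributions.

- A regret minimizer attains average regret $\tilde O((\ln N/T)^\beta)$ with one training per round, for every constant $K$ (Theorem 1).
- A self-play scheme squares this rate. For $K\le\ln2$, it attains the accelerated rate $\tilde O(\ln N/T)$ from samples of inexact responses (Theorem 2).
- Both exponents are optimal for every $K\ge\ln2$ (Theorem 3). If training instead has additive error $\delta$ in its objective, the attainable exploitability is $\delta\ln N$ up to logarithmic factors in $T$ (Corollary 1).

Section II reviews earlier work and Section III defines the model. Section IV relates the model to RSVs and states the main inequality. Sections V and VI give the algorithms, Section VII gives the lower bounds, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

The analyses of Regression CFR [2] and Deep CFR [3] have an error term that does not decrease with the number of iterations. D'Orazio et al. [7] treat softmax policies. Their regret bound contains the sum of the $\ell_1$ errors of the policies.

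The closest models appear in quantum algorithms for matrix games, which use approximate samplers of the entropic response. Bouland et al. [8] require $\ell_1$ error $O(\epsilon)$ for an $\epsilon$-equilibrium. Gao et al. [9] obtain the accelerated rate, with the sampler's total variation error added to the exploitability. Inexact mirror descent steps can also cause linear regret [10]. To our knowledge, no earlier result gives vanishing regret, with cost polylogarithmic in $N$, from responses with constant error.

Unregularized responses are much weaker. Hazan and Koren [11] show that, even with exact best responses, both regret minimization and solving zero-sum games take $\tilde\Theta(\sqrt N)$ time. We borrow from them the ideas of competing with a pool of returned strategies and of hiding a chain of strategies at random labels. Pools are also the basis of double oracle methods [12], [13]. Dziwoki and Horčík [14] avoid the best-response barrier with perturbed responses, which are computed exactly.

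Our rule for playing within the pool is the multiplicative update of [15], applied to intervals as in [16]. The sparsification step is from [17]. The correspondence between entropic recursions on a tree and exponential weights over pure strategies is known [18], [19]. Lemma 2 is an inequality of Carleman type, and its proof follows Pólya's method of weighted means [20].

## III. Notations and Background

The players have sets of pure strategies $\mathcal S_1$ and $\mathcal S_2$, each of size at most $N\ge3$. Let $L=\ln N$. Player 1 receives $u(s,s')\in[0,1]$ and player 2 receives $1-u(s,s')$. In an IIG with infosets $\mathcal I$ and actions $\mathcal A$, one may take $L=|\mathcal I|\ln|\mathcal A|$. Definitions are given for player 1, and those for player 2 are symmetric.

We extend $u$ bilinearly to nonnegative vectors, identify a pure strategy with its indicator vector, and write $|Y|$ for the total mass of $Y$. For a function $f$ on $\mathcal S_1$ and a mixed strategy $x$, $f(x)$ is the mean of $f$. The *exploitability* of a profile is

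$$\operatorname{expl}(x,y)=\max_su(s,y)-\min_{s'}u(x,s').$$

The notation $\tilde O$ hides powers of $\ln T$ and constants that depend on $K$.

### A. Soft Responses and Trainers

For a nonnegative vector $Y$ on $\mathcal S_2$, the *soft response* is the distribution $w_Y(s)\propto e^{u(s,Y)}$. Write $Y=y/\mu$, where $y$ is a mixed strategy and $\mu$ is the temperature. Then $w_Y$ maximizes $u(q,y)+\mu\mathcal H(q)$, where $\mathcal H$ is entropy. A distribution $q$ falls short of the maximum by exactly $\mu\,\mathrm{KL}(q\|w_Y)$.

**Definition 1.** A *$K$-trainer* receives a query $Y$ and answers with a mixed strategy $q$ such that $\mathrm{KL}(q\|w_Y)\le K$. The answer may depend adversarially on the past. The caller can draw independent samples from $q$.

### B. Regret and Black-Box Algorithms

In round $t$, the learner chooses a mixed strategy $x_t$. It then receives a vector $Y_t\ge0$ on $\mathcal S_2$ and a function $f_t$ on $\mathcal S_1$, which it can evaluate. Both may depend on the past and on $x_t$, subject to

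$$
|Y_t|\le T,\qquad u(\cdot,Y_t)\le f_t\le T,\qquad\max f_t-\min f_t\le1.\tag{2}
$$

The *regret* is

$$\operatorname{Reg}_T=\max_s\sum_{t=1}^T\big(u(s,Y_t)-f_t(x_t)\big).$$

This is the usual regret when $Y_t$ is the opponent's mixed strategy and $f_t=u(\cdot,Y_t)$. The extra generality is needed only in Section VI.

A *black-box algorithm* may call the trainers, sample their answers, name pure strategies, and evaluate payoffs exactly. Every vector that it submits, evaluates, plays or outputs is a nonnegative combination of named strategies, sampled strategies and earlier answers. In the online problem, the only opponent strategies available to it are those already played. The algorithm is *succinct* if it names or samples at most $N^{1/4}$ pure strategies. Its other computation is unrestricted.

## IV. Revisiting RSVs and Averaging

Consider a perfect-recall IIG in which, as in [4], player 1 acts at the root. Fix an opponent strategy $y$. Let $r(I,a)$ be the sum of the payoffs that follow action $a$ at infoset $I$ with no further move by player 1, weighted by the reach of $y$ and chance. Let $Succ(I,a)$ be the set of next infosets of player 1. RSVs satisfy

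$$v(I,a)=r(I,a)+\sum_{I'\in Succ(I,a)}v(I').\tag{3}$$

ReCFR determines $v(I)$ by prescribing $\sum_a(v(I,a)-v(I))_+^2$. The entropic version uses instead

$$\sum_ae^{(v(I,a)-v(I))/\mu}=1,\tag{4}$$

and takes the summands as action probabilities. A reduced pure strategy $s$ is the set of pairs $(I,a)$ that it selects at the infosets it can reach.

**Lemma 1.** *Let $v(I,a)$ be arbitrary estimates, and define $v(I)$ by (4). Let $q$ be the induced distribution on reduced pure strategies, and let $w=w_{y/\mu}$. Let $\operatorname{err}(s)$ be the sum over $(I,a)\in s$ of the left side of (3) minus its right side. Then*

$$\mu\,\mathrm{KL}(q\|w)+\mu\,\mathrm{KL}(w\|q)=\mathbb E_q\operatorname{err}-\mathbb E_w\operatorname{err}.$$

So an RSV network is a $K$-trainer as soon as these two averages of its residual differ by at most $K\mu$. Playing its output directly is not sound, however.

**Proposition 1.** *Suppose the learner plays the answer to the query $\eta_t\sum_{i<t}Y_i$, for any schedule $\eta_t\ge0$. For every $K\in(0,1]$ and even $T$, there are a $2\times2$ game, an opponent and a $K$-trainer with $\operatorname{Reg}_T\ge\sqrt K\,T/4$.*

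We will replace the uniform average with a power law. For $\alpha\in(0,1)$, let

$$k_j^\alpha=\prod_{i=1}^j\Big(1-\frac{1-\alpha}i\Big)$$

be the coefficient of $z^j$ in $(1-z)^{-\alpha}$, and put $k_j^\alpha=0$ for $j<0$. The sequence decreases from $k^\alpha_0=1$, and

$$
\alpha j^{\alpha-1}\le k_j^\alpha\le(j+1)^{\alpha-1}\ \ (j\ge1),\qquad
\sum_{j<n}k_j^\alpha\le(en)^\alpha,\qquad
\sum_{i=0}^jk_i^\alpha k_{j-i}^{1-\alpha}=1.\tag{5}
$$

**Lemma 2.** *Let $\alpha\in(0,1)$, $\theta\in(0,1]$, $1\le\tau\le n$ and $R\ge en(2/(\alpha\theta))^{1/\alpha}$. For any reals $g_1,\dots,g_{\tau-1}$, put $F_t=\sum_{i<\tau}k_{t-i}^\alpha g_i$. Then*

$$\sum_{t=\tau}^ne^{F_t}\le e^{\theta-\pi\cot\pi\alpha}\Big(3R+\sum_{t=1}^{\tau-1}e^{F_t}\Big).$$

To read the lemma, let $g_i$ be the regret against a pure strategy that is discovered at time $\tau$ and causes no regret afterwards. The lemma bounds the strategy's total weight after discovery by about $e^{-\pi\cot\pi\alpha}$ times its weight before discovery. In the other direction, a $K$-trainer keeps the undiscovered weight below $e^K-1$ times the discovered weight. If the product of these two factors is less than one, both weights are bounded. The critical case is (1).

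The results of this section are proved in Appendix A.

## V. A New Regret Minimization Algorithm

Algorithm 1, Power-law Soft Response (PowerSR), takes a horizon $T\ge\max\{L,3\}$ and a target average regret $\epsilon$. We may assume $K\ge\ln2$. Put $\kappa=e^K-1$ and $\theta=1/\ln T$, and define $\alpha\in(0,1/2)$ by $\pi\cot\pi\alpha=\ln\kappa+4\theta$. The other parameters are

$$
\begin{gathered}
R=eT\Big(\frac2{\alpha\theta}\Big)^{1/\alpha},\quad\Lambda=\ln\frac{24R}\theta,\quad B=\Big\lceil\frac L\Lambda\Big\rceil,\quad n=\Big\lceil\frac TB\Big\rceil,\quad W=\sum_{j<n}k_j^{1-\alpha},\\
\eta=\frac{(2L+\Lambda)W}{\epsilon T},\quad\xi=\frac{\theta^2}{64(K+1)},\quad m=\Big\lceil\frac{13T^5L^2}\xi\Big\rceil.
\end{gathered}
$$

> **Algorithm 1: PowerSR**
>
> Set $Y^0=0$. Run $B$ epochs of $n$ rounds, stopping after $T$ rounds in total. Each epoch starts with no weights and with a pool holding one arbitrary pure strategy. In round $t=1,\dots,n$ of an epoch:
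>
> 1. For each pool member $s$ and each $\ell\in\{1,\dots,n\}$, create a weight $\omega(s,t,\ell)=1$.
> 2. Play $x_t(s)\propto\sum_{i,\ell}\omega(s,i,\ell)/\sqrt\ell$, and receive $(Y_t,f_t)$.
> 3. Multiply each $\omega(s,i,\ell)$ by $1+(f_t(s)-f_t(x_t))/(2\sqrt\ell)$.
> 4. Call the trainer on $Y^0+\eta\sum_{i\le t}k^\alpha_{t-i}Y_i$. Add $m$ samples of the answer to the pool.
>
> At the end of the epoch, add $(\eta/W)\sum_{i\le n}Y_i$ to $Y^0$.

As in ReCFR, each training target is a soft response to a weighted average of the opponent's strategies. Regrets are tracked only for pool members, so none has to be approximated.

### A. Properties of PowerSR

**Theorem 1.** *For every $K$ there is a constant $c$ with the following property. Let $T\ge\max\{L,3\}$ and $\epsilon\ge c\,(L/T)^{\beta(K)}\ln^4T$. For every $K$-trainer and all feedback satisfying (2), PowerSR has*

$$\operatorname{Reg}_T\le\epsilon T$$

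*with probability at least $1-1/T$. It calls the trainer once per round and uses $\operatorname{poly}(T)$ samples and evaluations. Every query has mass at most $c\,\epsilon^{-1}\ln(NT)\max_t|Y_t|$.*

The proof is in Appendix B. For $K\le\ln2$, the regret is $\tilde O(\sqrt{T\ln N})$. This is optimal even for a learner with exact responses and unlimited computation [21].

## VI. A New Self-Play Algorithm

Two copies of PowerSR in ordinary self-play have exploitability $\tilde O((L/T)^\beta)$. To square the rate, we give a round more weight when its profile is closer to equilibrium. Such a weight magnifies the losses of bad strategies, which would violate (2). We therefore first trim these strategies from the profile.

**Lemma 3.** *For mixed strategies $x,y$ and $\rho>0$, there are vectors $0\le x'\le x$ and $0\le y'\le y$ with $|x'|=|y'|>0$, and a real $\nu$, such that*

$$
x'(s)=\begin{cases}x(s)&\text{if }u(s,y')>\nu-\rho,\\0&\text{if }u(s,y')<\nu-\rho,\end{cases}\qquad
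y'(s')=\begin{cases}y(s')&\text{if }u(x',s')<\nu+\rho,\\0&\text{if }u(x',s')>\nu+\rho.\end{cases}
$$

*They can be found by linear programming on the supports of $x$ and $y$.*

> **Algorithm 2: Accelerated PowerSR**
>
> Put $\rho=\sqrt\epsilon/5$. Each player runs PowerSR with target $\rho/4$. In round $t=1,\dots,T$:
>
> 1. Apply Lemma 3 to the players' strategies $(x_t,y_t)$, obtaining $(x',y',\nu)$.
> 2. Call player 1's trainer on $2(L+K)y'/\rho$. Let $b$ be the best reply to $y'$ among $m$ samples of the answer and the support of $x_t$. Obtain a reply $b'$ to $x'$ symmetrically.
> 3. Put $\Delta_t=u(b,y')-u(x',b')$ and $D_t=\Delta_t+5\rho$. Put $X_t=(x'+\rho b)/D_t$ and $Y_t=(y'+\rho b')/D_t$.
> 4. Send $(Y_t,f_t)$ to player 1 and $(X_t,f'_t)$ to player 2, where
>
> $$f_t(s)=\frac{\max\{u(s,y'),\nu-\rho\}+\rho u(s,b')}{D_t},\qquad f'_t(s')=|X_t|-\frac{\min\{u(x',s'),\nu+\rho\}+\rho u(b,s')}{D_t}.$$
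>
> Output $\sum_tX_t$ and $\sum_tY_t$, normalized to mixed strategies $\bar x$ and $\bar y$.

**Theorem 2.** *For every $K$ there is a constant $c$ with the following property. Let $T\ge\max\{L,3\}$ and $c\,(L/T)^{2\beta(K)}\ln^8T\le\epsilon\le1$. If each player has a $K$-trainer, then Algorithm 2 has*

$$\operatorname{expl}(\bar x,\bar y)\le\epsilon$$

*with probability at least $1-3/T$. It makes $4T$ trainer calls, each of mass at most $c\,\epsilon^{-1}\ln(NT)$.*

The proof is in Appendix C. The rate is $\tilde O(L/T)$ for $K\le\ln2$. It is faster than $1/\sqrt T$ for all $K<\ln(1+e^\pi)$, which allows the trainer to omit 95% of the mass.

## VII. Lower Bounds and Discussion

### A. Optimality of the Exponents

Both algorithms are succinct once $N$ exceeds a fixed power of $T$. In that range, their rates cannot be improved for any $K\ge\ln2$, apart from powers of $\ln T$.

**Theorem 3.** *For every $K\ge\ln2$ there is a constant $c$ with the following property. Let $T\ge3$ and $c\ln T\le L\le T$. In each case below, for every succinct black-box algorithm, there is an instance with $K$-trainers on which the bound holds with probability at least $1-2N^{-1/4}$.*

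1. *Against a fixed sequence of opponent strategies, and with any number of trainer calls,*
$$\operatorname{Reg}_T\ge\frac Tc\Big(\frac L{T\ln T}\Big)^{\beta(K)}.$$
2. *In a zero-sum game, after at most $T$ trainer calls, the output has*
$$\operatorname{expl}\ge\frac1c\Big(\frac L{T\ln T}\Big)^{2\beta(K)}.$$

The proof, in Appendix D, uses Lemma 2 again. The index now runs along a chain of strategies, and the exponent is close to $1-\beta$. The bounds match because $\cot\pi(1-\beta)=-\cot\pi\beta$.

Training error can also be measured in payoff units. Say that a trainer has *additive error $\delta$* if $\mathrm{KL}(q\|w_Y)\le\delta\max\{|Y|,1\}$. At temperatures up to 1, this says that $q$ is $\delta$-optimal for the regularized objective.

**Corollary 1.** *Let $T\ge3$. With additive error $\delta$, $4T$ calls suffice, with probability at least $1-3/T$, for*

$$\operatorname{expl}=O\big(\delta\ln(NT)+L\ln^8T/T\big).$$

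*Conversely, there is an absolute constant $c$ such that, if $N\ge T^c$ and $\delta\ge N^{-1/4}$, every succinct black-box algorithm making $T$ calls has $\operatorname{expl}\ge c^{-1}\min\{1,\delta L/\ln T\}$ on some instance, with probability at least $1-2N^{-1/4}$.*

For comparison, suppose the answers are played directly at temperature $\mu$. The bound of [7] and Pinsker's inequality then give $O(\mu L+1/(\mu T)+\sqrt{\delta/\mu})$, whose floor is of order $(\delta L)^{1/3}$.

### B. Discussion

**Total variation.** Theorems 1–3 also hold if Definition 1 only requires total variation error at most $1-e^{-K}$. The threshold is then $1/2$. The changes to the proofs are given in Appendix D.

**What is counted.** The rates count trainings. The pool has polynomial size, but the polynomial is large and we have not optimized it. Payoffs of pool members are assumed to be exact. We make no claim about practical performance.

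**Relationship with ReCFR.** The upper bounds apply to every perfect-recall IIG through Lemma 1. They use the entropic rule (4), and we do not prove them for the quadratic rule of [4]. The lower bounds use unstructured games, so they do not restrict methods that traverse a small game tree.

## VIII. Conclusion

Soft responses with any constant KL error suffice for no-regret learning and for equilibrium computation. Up to one bit, the error costs only logarithmic factors in the $1/\sqrt T$ and $1/T$ rates. Beyond one bit, the optimal exponents are $\beta(K)$ and $2\beta(K)$.

Two questions remain open. The first is the optimal self-play rate for $K<\ln2$, which may be faster than $1/T$. The second is whether the quadratic RSV rule has a similar threshold.

## Appendix A. Proofs for RSVs and Averaging

### A. Proof for Lemma 1

We have $\mu\ln q(s)=\sum_{(I,a)\in s}(v(I,a)-v(I))$. Every non-root infoset of $s$ is a successor of exactly one pair in $s$, and $\sum_{(I,a)\in s}r(I,a)=u(s,y)$. The sum therefore telescopes to

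$$u(s,y)+\operatorname{err}(s)-v(\text{root}).$$

So $\mu\ln(q/w)-\operatorname{err}$ is constant. Equating its means under $q$ and $w$ gives the claim. ∎

### B. Proof for Proposition 1

The learner earns 1 for matching the opponent's coin, and the opponent alternates, starting with heads. Before an odd round, the soft response is uniform. The trainer gives heads probability $(1-\sqrt K)/2$, so that $\mathrm{KL}\le\chi^2=K$. Before an even round, the trainer answers exactly, and the learner earns at most $1/2$. Each fixed action earns $T/2$ in total. ∎

### C. Proof for Equation (5)

The bounds on $k_j^\alpha$ follow from

$$(1-1/i)^{1-\alpha}\le1-(1-\alpha)/i\le e^{-(1-\alpha)/i},$$

where the left inequality is used for $i\ge2$. The partial sum is the coefficient of $z^{n-1}$ in $(1-z)^{-1-\alpha}$, namely $\prod_{i<n}(1+\alpha/i)\le(en)^\alpha$. The last identity is $(1-z)^{-\alpha}(1-z)^{\alpha-1}=(1-z)^{-1}$. ∎

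### D. Proof for Lemma 2

Write $k=k^\alpha$ and $(1-z)^\alpha=1-\sum_{j\ge1}p_jz^j$. The $p_j$ form a probability distribution, known as the Sibuya distribution. Its tails are $\sum_{j>i}p_j=k_i^{1-\alpha}$.

Set $F_t=0$ for $t\le0$. Multiplying the generating function of $F$ by $(1-z)^\alpha$ gives $F_t=\sum_jp_jF_{t-j}$ for $t\ge\tau$.

Start a random walk at $\tau+d$, and let it move down by $j$ with probability $p_j$. Let $P_\alpha(d,\ell)$ be the probability that its first position below $\tau$ is $\tau-1-\ell$. Then

$$F_{\tau+d}=\sum_{\ell\ge0}P_\alpha(d,\ell)F_{\tau-1-\ell}.\tag{6}$$

The walk visits $\tau+d-i$ with probability $k_i$, so $P_\alpha(d,\ell)=\sum_{i=0}^dk_ip_{d+\ell+1-i}$. For $h>d$,

$$\sum_{i=0}^dk_ip_{h-i}=\frac{(d+\alpha)k_d\,(h-d)p_{h-d}}{\alpha h}.$$

This is clear for $d=0$. It follows by induction on $d$ from $(d+1)k_{d+1}=(d+\alpha)k_d$ and $(j+1)p_{j+1}=(j-\alpha)p_j$. Taking $h=d+\ell+1$ gives

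$$P_\alpha(d,\ell)=\frac{\sin\pi\alpha}\pi\cdot\frac{\Gamma(d+1+\alpha)\,\Gamma(\ell+1-\alpha)}{d!\,\ell!\,(d+\ell+1)}.\tag{7}$$

Fix $0\le d\le n-\tau$, and let $\mathbb E$ denote the mean over $\ell\sim P_\alpha(d,\cdot)$. Differentiate $\sum_\ell P_\alpha(d,\ell)=1$ in $\alpha$. This is allowed because the derivatives are $O(\ell^{-1-\alpha}\ln\ell)$, locally uniformly in $\alpha$. With $\psi=\Gamma'/\Gamma$, we obtain

$$\mathbb E\big[\psi(d+1+\alpha)-\psi(\ell+1-\alpha)\big]=-\pi\cot\pi\alpha.$$

Since $\psi(z)\le\ln z\le\psi(z+1)$ for $z>0$, Equation (7) yields

$$\mathbb E\ln\frac{P_\alpha(d,\ell)}{P_{1-\alpha}(\ell,d)}=\mathbb E\ln\frac{d+\alpha}{\ell+1-\alpha}\le-\pi\cot\pi\alpha.\tag{8}$$

Next, put $\chi_0=1$ and $\chi_\ell=\min\{1,(R/\ell)^2\}$, so that $\sum_\ell\chi_\ell\le3R$. The event $\ell>z$ requires a step longer than $z$ from one of the positions $\tau,\dots,\tau+d$. By (5), it has probability at most $(en)^\alpha z^{-\alpha}$. Hence

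$$\mathbb E\ln\frac1{\chi_\ell}=2\int_R^\infty\Pr(\ell>z)\frac{dz}z\le\frac2\alpha\Big(\frac{en}R\Big)^\alpha\le\theta.\tag{9}$$

Jensen's inequality, together with (6), (8) and (9), gives

$$\sum_{\ell\ge0}P_{1-\alpha}(\ell,d)\,\chi_\ell\,e^{F_{\tau-1-\ell}}\ge\exp\big(F_{\tau+d}+\pi\cot\pi\alpha-\theta\big).$$

Sum this over $d$. Since $\sum_dP_{1-\alpha}(\ell,d)\le1$, the left side is at most $3R+\sum_{t=1}^{\tau-1}e^{F_t}$. ∎

## Appendix B. Proof for Theorem 1

For the analysis, pad the run to $Bn\le2T$ rounds, using zero feedback and exact answers. Put

$$g_t=u(\cdot,Y_t)-f_t(x_t),\qquad G=2\ln(2mT^3)+4.$$

By (2), $g_t\le f_t-f_t(x_t)\le1$.

**Step 1: parameters.** The derivative of $\pi\cot\pi\alpha$ is at most $-\pi^2$. So $\beta-\theta/2\le\alpha<\beta$, and (5) gives $W=O(n^{1-\beta})$. Since $\theta\le1$, $\alpha$ is bounded below in terms of $K$. Hence $\Lambda$ and $G$ are $O(\ln T)$.

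Using $2L+\Lambda\le3B\Lambda$, $n\le2T/B$ and $B\le2L$, we get $(2L+\Lambda)W=O(L^\beta T^{1-\beta}\ln T)$. For large enough $c$, the assumption on $\epsilon$ therefore implies

$$\eta G(1+\ln T)\le\theta.\tag{10}$$

In Steps 2–4, fix an epoch and number its rounds $1,\dots,n$.

**Step 2: regret against the pool.** By the choice of $x_t$, line 3 preserves the sum of the weights. At most $2mT^3$ weights are created, so no weight exceeds $2mT^3$. Suppose $s$ is in the pool at the start of round $i$. Apply $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to the first $\ell$ updates of $\omega(s,i,\ell)$. This gives

$$\sum_{j=i}^{i+\ell-1}g_j(s)\le\big(2\ln(2mT^3)+\tfrac12\big)\sqrt\ell.$$

One further round adds at most 1. So if $s$ is sampled in round $t$, then $\sum_{j\in J}g_j(s)\le(G-2)\sqrt{|J|}$ for every interval $J\subseteq[t,n]$.

**Step 3: from samples to the soft response.** Future feedback may depend on the samples, so we take a union bound over a finite net.

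Let $|Y|\le T$. Draw $\lceil4T^4L\rceil$ times from $Y/T$, assigning the missing probability to the zero vector. By Hoeffding's inequality, for some outcome, $T$ times the empirical mean has payoffs within $1/(2T)$ of $u(\cdot,Y)$ at every $s$. Also round $f_t(x_t)\in[0,T]$ to the nearest multiple of $1/T$. It follows that there is a fixed class $\mathcal N$ with $\ln|\mathcal N|\le11T^4L^2$ such that every possible $g_t$ is uniformly within $1/T$ of some $\tilde g_t\in\mathcal N$.

For $\tilde g\in\mathcal N^n$, define

$$S_t(\tilde g)=\Big\{s:\ \sum_{j\in J}\tilde g_j(s)\le(G-1)\sqrt{|J|}\ \text{ for all intervals }J\subseteq[t,n]\Big\}.$$

Let $q_t$ be the answer in round $t$, and condition on everything up to this answer. A fixed set of $q_t$-mass below $1-\xi$ contains all $m$ samples with probability at most $e^{-\xi m}$. The probability that this happens for some $S_t(\tilde g)$ in some round of the run is at most $2T|\mathcal N|^ne^{-\xi m}\le1/T$. Assume from now on that it does not happen.

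Let $\tilde g$ approximate the realized sequence, and write $S_t=S_t(\tilde g)$. These sets increase with $t$, and $S_n=\mathcal S_1$. By Step 2, $S_t$ contains all samples of round $t$. Therefore $q_t(S_t)\ge1-\xi$.

Let $w_t$ be the exact soft response to the query of round $t$. The binary entropy of $\xi$ is at most $2\sqrt\xi$, so data processing gives

$$K\ge(1-\xi)\ln\frac1{w_t(S_t)}-2\sqrt\xi.$$

By the choice of $\xi$, $w_t(S_t)\ge e^{-K-\theta/2}$. Since $e^K\ge2$, this implies

$$w_t(\mathcal S_1\setminus S_t)\le e^\theta\kappa\,w_t(S_t).\tag{11}$$

**Step 4: one epoch.** Put $F_t=\eta\sum_{i\le t}k_{t-i}^\alpha g_i$ and $w_0=w_{Y^0}$. Then $w_t\propto w_0e^{F_t}$.

Fix $s$, and let $\tau$ be the first index with $s\in S_\tau$. On each interval $J\subseteq[\tau,n]$, the sum of $g_j(s)$ is at most $G\sqrt{|J|}$. The weights $k_j^\alpha$ decrease and are at most $(j+1)^{-1/2}$. For $t\ge\tau$, summation by parts and (10) give

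$$\eta\sum_{i=\tau}^tk_{t-i}^\alpha g_i(s)\le\eta G\sum_{j<n}k_j^\alpha\big(\sqrt{j+1}-\sqrt j\big)\le\eta G\sum_{j<n}\frac1{j+1}\le\theta.$$

Apply Lemma 2 to $\eta g_1(s),\dots,\eta g_{\tau-1}(s)$. By the last display and the definition of $\alpha$,

$$\kappa\sum_{t=\tau}^ne^{F_t(s)}\le e^{-2\theta}\Big(3R+\sum_{t=1}^{\tau-1}e^{F_t(s)}\Big).\tag{12}$$

Define the discovered and undiscovered weights

$$V=\sum_{t=1}^n\sum_{s\in S_t}w_0(s)e^{F_t(s)},\qquad H=\sum_{t=1}^n\sum_{s\notin S_t}w_0(s)e^{F_t(s)}.$$

Averaging (12) under $w_0$ gives $\kappa V\le e^{-2\theta}(3R+H)$, while (11) gives $H\le e^\theta\kappa V$. Thus $\kappa V\le3R/(1-e^{-\theta})\le6R/\theta$. As $\kappa\ge1$,

$$\sum_{t=1}^n\mathbb E_{w_0}e^{F_t}=V+H\le24R/\theta=e^\Lambda.\tag{13}$$

**Step 5: all epochs.** By (5), in each epoch

$$\frac\eta W\sum_{i=1}^ng_i=\sum_{t=1}^n\frac{k_{n-t}^{1-\alpha}}WF_t\le\max_tF_t.$$

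Let $\Phi=\ln\sum_s\exp\big(\frac\eta W\sum_ig_i(s)\big)$, where $i$ runs over all rounds of the completed epochs. At the start of an epoch, the summands are proportional to $w_0$. By (13), each epoch therefore increases $\Phi$ by at most $\Lambda$. Initially $\Phi\le L$, so

$$\operatorname{Reg}_T\le\frac W\eta(L+B\Lambda)\le\frac W\eta(2L+\Lambda)=\epsilon T.$$

Finally, (5) gives $\sum_{j<n}k_j^\alpha\le en/W$. So the coefficients of the $Y_i$ in any query sum to at most $e\eta Bn/W\le2e(2L+\Lambda)/\epsilon$. ∎

## Appendix C. Proofs for Self-Play

### A. Proof for Lemma 3

Let $\mathcal P$ be the polytope of pairs $z=(X,Y)$ with $0\le X\le x$, $0\le Y\le y$ and $|X|=|Y|$. The function

$$\varphi(z,\tilde z)=u(X,\tilde Y)-u(\tilde X,Y)+\rho\big(|X|+|Y|-|\tilde X|-|\tilde Y|\big)$$

is biaffine and antisymmetric, so its minimax value on $\mathcal P$ is zero. Hence some $z'=(x',y')$ satisfies $\varphi(z,z')\le0=\varphi(z',z')$ for all $z\in\mathcal P$. Such a point is the solution of a linear program.

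Thus $z'$ maximizes $\varphi(\cdot,z')$. Let $\nu$ be a Lagrange multiplier for the constraint $|X|=|Y|$. Then $z'$ maximizes over the box a linear function with coefficients $u(s,y')+\rho-\nu$ and $\nu+\rho-u(x',s')$. This gives the stated conditions. If $z'=0$, they would force both $\nu\ge\rho$ and $\nu\le-\rho$, which is impossible. ∎

### B. Proof for Theorem 2

**The replies are nearly optimal.** For an answer $q$ to a query $Y$,

$$\max_su(s,Y)-u(q,Y)\le\mathcal H(q)+\mathrm{KL}(q\|w_Y)\le L+K.$$

So the answer in line 2 has expected shortfall at most $\rho/2$ against $y'$. By Markov's inequality, each sample is a $\rho$-best reply with probability at least $1/2$. All $2T$ replies are therefore $\rho$-best replies, except with probability $2T2^{-m}\le1/T$. If one fails, replace the feedback by zero from that round on, for the purpose of applying Theorem 1.

**The feedback satisfies (2).** Since $u(b,y')\ge u(x',y')/|x'|\ge u(x',b')$, we have $\Delta_t\ge0$. Hence $|X_t|=|Y_t|\le1/\rho\le T$.

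Let $u^+=\max_su(s,y')$ and $u^-=\min_{s'}u(x',s')$. Then $u^+-u^-\le\Delta_t+2\rho$. As $x'$ and $y'$ are nonzero, Lemma 3 gives $u^+\ge\nu-\rho$ and $u^-\le\nu+\rho$.

The maximum in the definition of $f_t$ thus lies in $[\nu-\rho,u^+]$, an interval of length at most $\Delta_t+4\rho$. So $f_t$ has range at most 1, and $u(\cdot,Y_t)\le f_t\le|Y_t|$. The same argument applies to $f'_t$, since player 2's payoff against $X_t$ is $|X_t|-u(X_t,\cdot)$.

**The output has large mass.** Let $\zeta_t=1-|x'|$. By Lemma 3,

$$
\begin{aligned}
\sum_sx_t(s)\max\{u(s,y'),\nu-\rho\}&=u(x',y')+\zeta_t(\nu-\rho),\\
\sum_{s'}y_t(s')\min\{u(x',s'),\nu+\rho\}&=u(x',y')+\zeta_t(\nu+\rho).
\end{aligned}
$$

Also, $u(x_t,b')-u(b,y_t)\le\zeta_t-\Delta_t$. Together these give

$$f_t(x_t)+f'_t(y_t)-|X_t|\le-\rho(\zeta_t+\Delta_t)/D_t.$$

By Theorem 1, both regrets are at most $\rho T/4$, except with probability $2/T$. Adding the two regrets, and writing $Z=\sum_t|X_t|$, we get

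$$Z\operatorname{expl}(\bar x,\bar y)+\rho\sum_t\frac{\zeta_t+\Delta_t}{D_t}\le\frac{\rho T}2.\tag{14}$$

Both terms on the left are nonnegative. Since $\Delta_t/D_t=1-5\rho/D_t$, it follows that $\sum_t(5\rho-\zeta_t)/D_t\ge T/2$.

Because $5\rho\le1$, we have $5\rho|X_t|\ge(5\rho-\zeta_t)/D_t$. So $Z\ge T/(10\rho)$, and (14) gives $\operatorname{expl}(\bar x,\bar y)\le5\rho^2\le\epsilon$. The bound on query masses follows from Theorem 1, the bound $|Y_t|\le1/\rho$, and line 2. ∎

## Appendix D. Proofs for the Lower Bounds

### A. The Construction

Put $\kappa=e^K-1\ge1$ and $\theta=1/\ln T$. In this appendix, $\alpha\in(0,1)$ is defined by

$$\pi\cot\pi(1-\alpha)=\ln\kappa-2\theta.\tag{15}$$

Then $1-\alpha\le\beta+\theta/4\le3/4$, and the factor in Lemma 2 equals $e^{-\theta}\kappa$. Write $k=k^\alpha$, and set

$$R=eT\Big(\frac2{\alpha\theta}\Big)^{1/\alpha},\quad Q=\Big\lceil\frac{18\kappa R^2}\theta\Big\rceil,\quad B=\Big\lfloor\frac L{2\ln(Q+T)}\Big\rfloor,\quad n=\Big\lceil\frac{T+1}B\Big\rceil.$$

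For large enough $c$ we have $B\ge2$, and so $2\le n\le T<Bn$. Also, $B=\Theta(L/\ln T)$. By (5),

$$k_n=\Omega\big((L/(T\ln T))^\beta\big).\tag{16}$$

**Types.** Each pure strategy has a *type* in $\{0,\dots,Bn\}$, which determines its payoffs. For $0\le b<B$, *block $b$* consists of the types $bn,\dots,bn+n-1$. The *position* of a type $t\ge bn$ relative to block $b$ is $\min\{t-bn,n\}$. Thus all types after the block share position $n$.

Type $Bn$ has one strategy. Each type $bn+j$ with $0<j<n$ has $(Q+n)^{B-b-1}$ strategies, and type $bn$ has $Q$ times as many. This uses $(Q+n)^B\le\sqrt N$ strategies, and all remaining strategies receive type 0. Relative to any block, positions $1,\dots,n$ have equally many strategies, and position 0 has at least $Q$ times as many.

**The trainer.** At *stage $t$*, call the types up to $t$ *visible* and the others *hidden*. The trainer returns $w_Y$ conditioned on the visible types. This answer is legal exactly when

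$$w_Y(\text{hidden})\le\kappa\,w_Y(\text{visible}).\tag{17}$$

If (17) fails, the trainer returns $w_Y$.

**Random labels.** Assign the types to each player's $N$ labels uniformly at random. Tell the algorithm the type of every label that it names or samples. All evaluated payoffs, and the distribution over types of every answer, are functions of this information and the algorithm's choices. A sample is a uniformly random label of its type. Given the transcript, the types of the untouched labels are therefore exchangeable.

A newly named label thus has nonzero type with probability at most $\sqrt N/(N-N^{1/4})\le2N^{-1/2}$. With probability at least $1-2N^{-1/4}$, all newly named labels have type 0. By averaging, this holds for some fixed assignment.

We work on this event. As long as (17) holds, the algorithm uses only visible types. It remains to verify (17), by induction on the calls, and to bound the payoffs.

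### B. Proof for Theorem 3, Part 1

Only player 1's types are used here. Write round $t$ as $bn+i$ with $1\le i\le n$. In this round, the opponent plays a pure strategy that pays $k_{j-i}$ to position $j$ relative to block $b$, and pays 0 to earlier blocks. Calls made just before the round are answered at stage $t-1$.

Consider such a call $Y$, and let $g_l$ be its weight on round $bn+l$, for $1\le l<i$. Rounds of earlier blocks pay the same amount to all types from $bn$ on. Up to a common constant, the score $u(\cdot,Y)$ at position $j$ is therefore $F_j=\sum_{l<i}k_{j-l}g_l$, with $F_0=0$. Since $Q\ge3R$, Lemma 2 gives

$$\sum_{j=i}^ne^{F_j}\le\kappa\Big(Qe^{F_0}+\sum_{j=1}^{i-1}e^{F_j}\Big).$$

Earlier blocks only add visible weight, so (17) holds.

All visible types earn 0 in round $t$, while type $Bn$ earns $k_{n-i}\ge k_n$. Hence $\operatorname{Reg}_T\ge Tk_n$, and (16) completes the proof. ∎

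### C. Proof for Theorem 3, Part 2

**The game.** Define sequences $\phi_0,\dots,\phi_n$ on the integers. Put $\phi_0(0)=k_n$ and $\phi_j(l)=k_{j-l}$ for $1\le l\le j$, and let all other entries be zero. For positions $i$ and $j$, let

$$M(j,i)=\sum_l\phi_j(l)\big(\phi_i(l-1)-\phi_i(l+1)\big).$$

Shifting the index shows that $M$ is antisymmetric. Each $\phi_i$ is unimodal with values in $[0,1]$, so $|M|\le4$.

For $j\ge1$, we have $M(j,0)=k_{j-1}k_n\ge k_n^2$. For $1\le i<n$,

$$M(n,i)=\sum_{l=1}^i\phi_i(l)\big(\phi_n(l+1)-\phi_n(l-1)\big)\ge k_{i-1}k_{n-2}\ge M(i,0)\ge k_n^2.\tag{18}$$

Here all summands are nonnegative, and we kept the one with $l=1$.

Given a type for each player, let $j$ and $i$ be their positions relative to the block of the smaller type. Set $u=\frac12+\frac18M(j,i)$, with $u=\frac12$ if both types are $Bn$. By antisymmetry, the two players face the same problem.

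**The answers are legal.** Answer the $t$-th call, counting both players' calls, at stage $t$. Write $t=bn+i$ with $1\le i\le n$. The query uses only types below $t$. Up to a common constant, the score at position $j$ relative to block $b$ is

$$F_j=\sum_{l=0}^{i-1}\gamma_lM(j,l),\qquad\gamma_l\ge0.$$

If $i=n$, all types from $t$ on have the same score. The ratio of hidden to visible weight is then at most $n/Q\le\kappa$.

Now let $i<n$. The sequence $z=\sum_{l<i}\gamma_l\phi_l$ is supported on $[0,i-1]$. So $g_l=z(l-1)-z(l+1)$ vanishes for $l>i$, and $F_j=\sum_{l=1}^ik_{j-l}g_l$ for $j\ge1$. Put $V=\sum_{j=1}^ie^{F_j}$ and $H=\sum_{j=i+1}^ne^{F_j}$. Lemma 2 with $\tau=i+1$ gives

$$H\le e^{-\theta}\kappa(3R+V).$$

There are two cases.

- If $V\ge3R/\theta$, then $H\le e^{-\theta}(1+\theta)\kappa V\le\kappa V$.
- If $V<3R/\theta$, then $e^{F_n}\le H\le6\kappa R/\theta$. By (18) and antisymmetry, $F_0\ge-F_n$. Hence $Qe^{F_0}\ge3R$, and $H\le\kappa(Qe^{F_0}+V)$.

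In both cases, (17) holds.

**The output is exploitable.** The output uses only types up to $T<Bn$. Type $Bn$ earns at least $\frac12+\frac18k_n^2$ against each of them, for either player. So $\operatorname{expl}\ge k_n^2/4$, and (16) completes the proof. ∎

### D. Proof for Corollary 1

For the upper bound, apply Theorem 2 with $K=\ln2$ and $\epsilon=c'(\delta\ln(NT)+L\ln^8T/T)$. The claim is trivial if $\epsilon>1$. For large enough $c'$, every query satisfies $\delta\max\{|Y|,1\}\le\ln2$. The trainer therefore acts as a $(\ln2)$-trainer.

For the lower bound, use the game of Part 2 with $B=1$, $n=T+1$, $\theta=1$ and $\kappa=e^2T$. Define $\alpha$ by (15), put $R=en(2/\alpha)^{1/\alpha}$, and define $Q$ as before. Then $1-\alpha\le\min\{1/2,1/\ln T\}$, so $k_n=\Omega(1)$ and $Q=O(T^3)$. The construction fits into $\sqrt N$ strategies when $N\ge T^c$. Its answers have KL error at most $K=\ln(1+\kappa)=O(\ln T)$.

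Multiply $M$ by $\lambda=\min\{1,\delta L/(2K)\}$, which preserves (17). The conditioned answers now have additive error $\delta$:

- If $\lambda|Y|\ge L/2$, then $K\le\delta|Y|$.
- If $\lambda|Y|<L/2$, any two scores differ by at most $L/2$. At most $n$ strategies are hidden and at least $N/2$ are visible. The KL error is then at most $2n/\sqrt N\le N^{-1/4}\le\delta$.

As before, the trainer answers exactly whenever the conditioned answer would be illegal. The exploitability is at least $\lambda k_n^2/4$. ∎

### E. Changes for Total Variation

Suppose the answers have total variation error at most $1-e^{-K}$. The KL assumption was used in two places.

In Step 3 of Appendix B, take $\xi=\theta e^{-K}/4$. Then $w_t(S_t)\ge e^{-K}-\xi\ge e^{-K-\theta/2}$, as required.

In line 2 of Algorithm 2, the soft response gives mass at most $Ne^{-2(L+K)}\le e^{-K}/2$ to strategies that are not $\rho$-best replies. Each sample of the answer is therefore a $\rho$-best reply with probability at least $e^{-K}/2$, and $m$ samples suffice.

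Finally, an answer satisfying (17) has total variation error at most $1-e^{-K}$, so the lower bounds are unchanged. ∎
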